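# On the Length of the Memorization Plateau: A Short Proof for Gated State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A gated State Space Model (SSM) may memorize labels in its weights long before it learns to retrieve them from context. Tong et al. (2026) quantify this delay in a simplified Mamba model. Under their reduced training dynamics, an initial decay factor $\alpha_0$ produces a plateau of length $\Theta(1/(\alpha_0\log(1/\alpha_0)))$. Their proof solves for the trajectory and then estimates a Laplace-type integral. In this work, we give a shorter proof that needs neither step. We differentiate the retrieval margin and obtain each bound from one elementary differential inequality. The resulting bounds are explicit and hold for every $\alpha_0\in(0,1)$. Since the argument does not rely on an exact solution, it also extends to the unreduced gradient flow.

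## 1 Introduction

SSMs such as Mamba (Gu and Dao, 2023; Dao and Gu, 2024) summarize a sequence in a state of fixed size, and use a gate to discount older tokens. The gate also discounts the gradient that those tokens supply, so its initialization affects how soon a model learns retrieval. The main result of Tong et al. (2026) on training dynamics, their Proposition 4, makes this precise. If the relevant token is initially discounted by $\alpha_0$, and $b_0=\log(1/\alpha_0)$, then retrieval overtakes memorization at time $T=\Theta(1/(\alpha_0b_0))$.

To our knowledge, theirs is the only existing proof. It uses the readout weight $v$ as a clock, solves for the gate as a function of $v$, and traps the terminal value $v(T)$ between two constants. This reduces the problem to the integral

$$\int_0^{v(T)}\exp\Big(\frac{b_0}{1+b_0v^2/2}\Big)\,dv,$$

which is bounded from below on one range, compared with a Gaussian on a second, and shown to be negligible on a third.

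Here we follow the retrieval margin instead. Its terminal value is known by definition, and its velocity is a sum of two squares from which the time scale can be read off. Our contributions are:

- We prove the escape-time law at full strength, with explicit constants, using the product rule, one arctangent integral and one inequality of the form $\dot R\le b_0R^2$. The entire proof is in Appendix B.1.
- As a separate application, we show that the same two estimates give the law for the full gradient flow from zero readout. This removes the assumption of reduced dynamics.

**Related work.** The model and the escape-time law are due to Tong et al. (2026). Plateaus that precede in-context learning have also been analyzed in minimal attention models (Nguyen and Reddy, 2025; Zucchet et al., 2025). Closest to our method, Saxe et al. (2014) compute learning times in linear networks from the differential equation for a product of weights. We apply their idea to the product of a gate and a readout. Further connections are discussed in Appendix A.

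## 2 Theory: Escape from memorization

We first recall the setting of Tong et al. (2026), then state the results informally. Appendix B contains the precise statements and their proofs.

### 2.1 Task

Fix $P$ orthonormal keys, each with a permanent label $y(\mathbf x)=\pm1$, and a noise level $\epsilon\in(0,1/2)$. A context lists $\ell$ distinct keys with displayed labels $\tilde y=\eta y$. The signs $\eta$ are independent and equal $-1$ with probability $\epsilon$. The query repeats the key at a fixed distance $\Delta$, and the target is that key's displayed label. All keys are equally likely to be queried. Memorizing $y$ therefore gives accuracy $1-\epsilon$, while retrieval gives accuracy $1$.

### 2.2 Model

With context tokens $\tilde{\mathbf x}_j=(\mathbf x_j,\tilde y_j)$ and query token $\tilde{\mathbf x}=(\mathbf x,0)$, the model outputs

$$f=\mathbf w^\top\Big(\tilde{\mathbf x}+\sum_{j=1}^{\ell}e^{-(\ell-j+1)e^\lambda}(\tilde{\mathbf x}^\top\tilde{\mathbf x}_j)\,\tilde{\mathbf x}_j\Big).$$

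The gate $\lambda$ and the readout $\mathbf w=(\mathbf w_x,v)$ are trained on the logistic loss, starting from $\mathbf w=\mathbf 0$.

### 2.3 Short context retrieval

Let $\alpha=\exp(-\Delta e^\lambda)$ be the decay factor, let $b=\log(1/\alpha)$, and let $u=y(\mathbf x)\,\mathbf w_x\cdot\mathbf x$. By symmetry, $u$ is the same for all keys. Orthonormality gives $\tilde yf=\eta m+r$, where

$$m=(1+\alpha)u,\qquad r=\alpha v$$

are the *memorization margin* and the *retrieval margin* ($\delta_m$ and $\delta_r$ in Tong et al.). The expected loss is

$$L=(1-\epsilon)\log(1+e^{-m-r})+\epsilon\log(1+e^{m-r}).$$

Gradient flow is $(P\dot u,\dot v,\dot\lambda)=-\nabla_{u,v,\lambda}L$, that is,

$$\dot u=\frac{(1+\alpha)q}{P},\qquad \dot v=\alpha p,\qquad \dot\alpha=\alpha^2b^2(vp+uq), \tag{2.1}$$

where, with $\sigma(z)=1/(1+e^{-z})$,

$$\begin{aligned}p(m,r)&=(1-\epsilon)\sigma(-m-r)+\epsilon\sigma(m-r),\\ q(m,r)&=(1-\epsilon)\sigma(-m-r)-\epsilon\sigma(m-r).\end{aligned}$$

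When $r=0$, the loss is smallest at $m=\kappa:=\log((1-\epsilon)/\epsilon)$. The *reduced dynamics* of Tong et al. hold $m$ at this value and drop the term $uq$.

**Proposition 1** (Informal: Escape time from memorization). *Under the reduced dynamics, the retrieval margin reaches $\kappa$ at time $\Theta(1/(\alpha_0\log(1/\alpha_0)))$ as $\alpha_0\to0$.*

The reason is the identity $\dot r=p\,(\alpha^2+b^2r^2)$, in which $p$ is of constant order. If $\alpha$ and $b$ kept their initial values, the escape time would be of order

$$\int_0^\infty\frac{dr}{\alpha_0^2+b_0^2r^2}=\frac{\pi}{2\alpha_0b_0}.$$

To turn this into a proof, we need to know only that $\alpha$ increases, and to count its growth together with that of $r$. These facts are robust enough to survive without the reduction.

**Proposition 2** (Informal: Escape time under the full flow). *For fixed $P$ and $\epsilon$, the flow (2.1) first satisfies $r=m>0$ at time $\Theta(1/(\alpha_0\log(1/\alpha_0)))$ as $\alpha_0\to0$.*

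## 3 Discussion

The two squares in $\dot r$ correspond to two ways of improving retrieval. Training the readout contributes $\alpha^2$, and opening the gate contributes $b^2r^2$. The second takes over at $r\approx\alpha_0/b_0$. Covering that distance at speed $\alpha_0^2$ takes time $1/(\alpha_0b_0)$, which explains the logarithm in the law.

Our results concern orthonormal keys, a fixed query distance and continuous time. We do not revisit the long-context results of Tong et al., which are independent of the escape time. A natural next case is a mixture of query distances, where several retrieval margins share one gate.

## Appendix A: Related Work

**Plateaus in In-Context Learning.** Trockman et al. (2024) observe that SSMs learn recall more readily when initialized with little decay. Tong et al. (2026) explain the delay at strong decay through the law studied here. For attention, Nguyen and Reddy (2025) and Zucchet et al. (2025) reduce training to two coupled scalars. They estimate the plateau length by approximate integration and by linearization, respectively.

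**Escape Times from Small Initialization.** Saxe et al. (2014) use a conserved balance between layers to obtain a closed equation for the product of weights. Our equation for the product is not closed, and we bound it rather than solve it. Bounding escape times by superlinear differential inequalities is standard; see Jacot et al. (2021) and Rawal and DeWeese (2026). The monotone quantity in Appendix B.2 is an analogue of the balance laws of Saxe et al. (2014) and Du et al. (2018). What we add is the choice of $r$ and $\alpha+b_0r$ as the quantities to bound in the gated model. No result from these papers is used in the proofs below.

## Appendix B: Detailed Theory

### B.1 Short context retrieval: reduced dynamics

Fix $\epsilon\in(0,1/2)$ and let $\kappa=\log((1-\epsilon)/\epsilon)$. The reduced dynamics are

$$\dot v=\alpha\,\phi(\alpha v),\qquad \dot\alpha=(\alpha\log\alpha)^2\,v\,\phi(\alpha v), \tag{B.1}$$

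where $\phi(r)=(1-\epsilon)\sigma(-\kappa-r)+\epsilon\sigma(\kappa-r)$. We have $0<\phi<1$, and the second summand shows that $\phi(r)\ge\epsilon/2$ for $r\le\kappa$.

**Proposition 1** (Escape time from the memorization plateau). *Start (B.1) from $v(0)=0$ and $\alpha(0)=\alpha_0\in(0,1)$, and put $b_0=\log(1/\alpha_0)$. The first time $T$ at which $\alpha v=\kappa$ satisfies*

$$\frac1{\alpha_0b_0}-\frac1{\kappa b_0^2}\;\le\;T\;\le\;\frac{3\pi}{\epsilon\,\alpha_0b_0}+\frac{2\kappa}{\epsilon\,\alpha_0^{2/3}}.$$

*In particular, $T=\Theta\big(1/(\alpha_0\log(1/\alpha_0))\big)$ as $\alpha_0\to0$.*

*Proof.* Both $v$ and $\alpha$ increase, $\alpha$ cannot reach the invariant line $\alpha=1$, and $\dot v<1$. So the solution exists for all time, with $\alpha\ge\alpha_0$ and $b:=\log(1/\alpha)\in(0,b_0]$. For $r=\alpha v$, the product rule gives

$$\dot r=\phi\cdot(\alpha^2+b^2r^2),\qquad \dot\alpha=\phi\cdot\alpha b^2r.$$

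*Upper bound.* At each time, either $b\ge b_0/3$ or $\alpha^2\ge\alpha_0^{2/3}$. In both cases, before time $T$,

$$\frac\epsilon2\le\frac{\dot r}{\alpha^2+b^2r^2}\le\Big(\frac1{\alpha_0^2+(b_0r/3)^2}+\frac1{\alpha_0^{2/3}}\Big)\dot r.$$

Integrating up to any $t<T$, where $r(t)<\kappa$, yields

$$\frac{\epsilon t}2\le\frac{3\pi}{2\alpha_0b_0}+\frac{\kappa}{\alpha_0^{2/3}}.$$

Hence $T$ is finite and obeys the stated bound.

*Lower bound.* The quantity $R=\alpha+b_0r$ satisfies

$$\dot R\le b_0\alpha^2+\alpha b^2r+b_0b^2r^2\le b_0R^2. \tag{B.2}$$

So $1/R$ decreases at rate at most $b_0$. It starts at $1/\alpha_0$ and is below $1/(\kappa b_0)$ at time $T$. Therefore $b_0T\ge1/\alpha_0-1/(\kappa b_0)$. $\qquad\blacksquare$

### B.2 How representative are the reduced dynamics?

The proof of the theorem of Tong et al. is complete. This section goes beyond their statement by applying the same two estimates to the full flow. The additional work lies in controlling the term $uq$ and the moving threshold $m$.

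**Proposition 2** (Escape time under the full flow). *Fix $P\ge1$ and $\epsilon\in(0,1/2)$. Start (2.1) from $u(0)=v(0)=0$ and $\alpha(0)=\alpha_0$, and let $T_*=\inf\{t>0:r(t)\ge m(t)\}$. Then $T_*=\Theta\big(1/(\alpha_0\log(1/\alpha_0))\big)$ as $\alpha_0\to0$.*

*Proof.* Throughout, $\alpha_0$ is sufficiently small in terms of $P$ and $\epsilon$. Since $|\dot u|\le2$, $0<\dot v<1$ and $|\dot\lambda|\le|u|+|v|$, the flow exists for all time, with $r\ge0$. Also $\dot m(0)\ge(1-2\epsilon)/(2P)>\alpha_0^2/2=\dot r(0)$, so $T_*>0$.

*A priori bounds.* If $u\ge\kappa$, then $m\ge\kappa$, and

$$\frac{(1-\epsilon)\sigma(-m-r)}{\epsilon\,\sigma(m-r)}=e^{\kappa-m}\,\frac{e^m+e^r}{1+e^{m+r}}\le1$$

because $(e^m-1)(e^r-1)\ge0$. In that case $\dot u\le0$, so $u$ never exceeds $\kappa$. On $[0,T_*)$ we therefore have

$$0\le u\le\kappa,\qquad 0\le r\le m\le\kappa+\kappa\alpha,\qquad p\ge\epsilon/2,\qquad q\ge-(\kappa\alpha+r). \tag{B.3}$$

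The last bound holds because $q$ decreases in $m$, is $1$-Lipschitz in each argument, and vanishes at $(\kappa,0)$.

Next, choose $G$ on $(0,1)$ with $G'(\alpha)=(1+\alpha)/(\alpha\log\alpha)^2$. By (2.1),

$$\frac d{dt}\Big(G(\alpha)-\frac{Pu^2}2\Big)=(1+\alpha)vp\ge0.$$

Since $u(0)=0$, this gives $\alpha\ge\alpha_0$. It also shows that $G(\alpha)$ cannot drop by more than $P\kappa^2/2$ between two times in $[0,T_*)$. Put $a=\alpha_0^{1/3}$. Then $G(a)-G(a/2)\ge1/(2a\log^2(2/a))\to\infty$. So once $\alpha$ reaches $a$, it stays above $a/2$ until $T_*$.

*Upper bound.* By (2.1) and (B.3), on $[0,T_*)$,

$$\dot r=p\,(\alpha^2+b^2r^2)+\alpha b^2r\,uq\;\ge\;\Big(\frac\epsilon2-\kappa^2\alpha b-\kappa\alpha\Big)(\alpha^2+b^2r^2). \tag{B.4}$$

Let $S$ be the smaller of $T_*$ and the first time at which $\alpha=a$. Before $S$, we have $b\ge b_0/3$, and the first factor on the right is at least $\epsilon/4$. The arctangent integral from Proposition 1 then gives $S\le6\pi/(\epsilon\alpha_0b_0)$.

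For $S\le t<T_*$, we have $\alpha\ge a/2$ and $\dot v\ge\epsilon a/4$, so $2\kappa\ge r(t)\ge\epsilon a^2(t-S)/8$. Thus

$$T_*\le\frac{6\pi}{\epsilon\,\alpha_0b_0}+\frac{16\kappa}{\epsilon\,\alpha_0^{2/3}}.$$

*Lower bound.* Again let $R=\alpha+b_0r$. The term $uq$ adds $R\alpha b^2uq$ to the derivative in (B.2). Using $\alpha\le R$ and then $x\le1+x^2$, we get on $[0,T_*)$

$$\dot R/R^2\le b_0+\kappa b_0^2|q|\le2b_0+\kappa^2b_0^3q^2.$$

The loss is nonnegative, starts at $\log2$, and satisfies $-\dot L\ge P\dot u^2\ge q^2/P$. Hence $\int_0^\infty q^2\,dt\le P$, and

$$\frac1{\alpha_0}-\frac1{R(T_*)}\le2b_0T_*+\kappa^2Pb_0^3. \tag{B.5}$$

We claim that $R(T_*)\ge2\alpha_0$. Suppose this fails along a sequence $\alpha_0\to0$. Then at time $T_*$, the quantities $\alpha$, $\alpha b$, $br$ and $m=r$ all tend to zero. By (2.1) and the identity in (B.4), so do $\dot\alpha$ and $\dot r$. On the other hand,

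$$\dot m=\frac{(1+\alpha)^2q}{P}+u\dot\alpha\;\longrightarrow\;\frac{1-2\epsilon}{2P}>0.$$

This is impossible, since $\dot r\ge\dot m$ when $r$ first catches up with $m$. The claim and (B.5) give

$$T_*\ge\frac1{4\alpha_0b_0}-\frac{\kappa^2Pb_0^2}2.$$

In both bounds on $T_*$, the second term is $o(1/(\alpha_0b_0))$. $\qquad\blacksquare$
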